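# Global Stochastic Stability of the Sigma-point Kalman Filter with Nonlinear Unknown Inputs via Randomized Tuning for Bounded Detectable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for nonlinear Kalman filters are mostly local, and global ones typically need a contraction condition or an auxiliary observer. We show that the unknown-input sigma-point Kalman filter (SPKF-nUI) of Loo et al. becomes globally stable when bounded i.i.d. random matrices are added to its covariance parameters. We assume Lipschitz models with Lipschitz Jacobians, a bounded state map, exponential detectability, and a sensor condition that covers affine sensors and sensors of rank uniformly at least two. The perturbations must have a wide range and the sigma-point spread must be small. In addition, either the Jacobians are detectable along all sequences of points, or the covariance is capped and the perturbations are rare. The state and unknown input errors are then exponentially bounded in any prescribed moment, for all time, any initial error, and disturbances of any size and law. Detectability is necessary for such a bound. With small Gaussian noise, correct nominal covariances and rare perturbations, the filter also attains the long-run minimum mean-square error to leading order. A counterexample shows that the original stability theorem fails for constant tuning at every positive Gaussian noise level.

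## I. Introduction

Autonomous systems estimate their internal states and the unknown inputs (UIs) acting on them over long periods. During such a run, a large disturbance will eventually push the estimate far from the truth. An error bound for all time must therefore account for how the filter recovers.

Song and Grizzle [2] proved local convergence of the extended Kalman filter (EKF) under observability conditions. Reif et al. [3] gave a stochastic Lyapunov analysis that assumes covariance bounds, a small initial error and small noise. Xiong et al. [4] carried this approach to the unscented filter. Loo et al. [1] introduced the SPKF-nUI, in which the UI enters nonlinearly, and stated an exponential mean-square bound for it [1, Theorem 1]. That theorem assumes Gaussian noise, a small initial error, covariance bounds, an invertible transition Jacobian and a UI Jacobian of full row rank. Its proof drops the sigma-point remainders from the covariance recursion.

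Global results need more structure. Karvonen et al. [5] proved time-uniform bounds for Gaussian filters with linear sensors, assuming that the error dynamics contract. Sanz-Alonso and Waniorek [6] proved noise-level accuracy of inflated ensemble filters, even in infinite dimension, for linear sensors with a squeezing property. Picard [7] studied the small-noise efficiency of the EKF, and Mbouandi Njiasse et al. [8] extended his estimates for nearly linear models. Diop et al. [9] and Astolfi et al. [10] paired a local filter with a separate global observer. Full information and moving horizon estimators work under detectability assumptions [11], but solve a generally nonconvex problem at each step.

We know of no result that makes a single Kalman-type recursion, tuned independently of the data, globally stable under detectability assumptions. Our contributions are:

1. We prove such a result for the exact SPKF-nUI with randomized tuning, for smooth bounded models under the sensor and covariance conditions of Theorem 1. It needs no small initial error, small or Gaussian noise, invertibility, or UI rank condition. Corollary 1 treats unbounded models for which a coarse estimate is available.
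2. Under the same conditions, we show that the filter agrees with the conditional mean to leading order as the Gaussian noise level, and then the perturbation probability, tend to zero (Theorem 2).
3. We show that [1, Theorem 1] is false as stated, so some added hypotheses are unavoidable. We also show that detectability, randomization, boundedness and the sensor condition cannot be deleted from Theorem 1.

Section II describes the filter and Section III analyzes it. Section IV gives the counterexamples, Section V discusses the scope of the results, and Section VI concludes.

## II. Sigma-point Kalman Filter with Randomized Tuning

The system is
$$
x_{t+1}=f_t(x_t,u_t)+w_t,\qquad u_t=\phi_t(x_t)+\varepsilon_t,\qquad y_t=h_t(x_t)+v_t, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $y_t\in\mathbb R^m$. As in [1], $\phi_t$ is a learned UI model or the solution map of a UI optimization. Put $g_t(x)=f_t(x,\phi_t(x))$. An *orbit* is a solution of $x_{t+1}=g_t(x_t)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\partial$ for the Jacobian.

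The filter's covariances are stored in units of $s^2$, where the spread $s\in(0,1]$ is a tuning parameter. Fix $a\ge0$ and any measurable choice of matrix square root. For $z\in\mathbb R^l$ and $P\succeq0$, let $\zeta_0=0$ and $\zeta_{\pm i}=\pm\sqrt{l+a}\,(\sqrt P)_i$, with weights $W_0=a/(l+a)$ and $W_{\pm i}=1/(2l+2a)$. For a map $\psi$, put $\psi_i=\psi(z+s\zeta_i)$, $\hat\psi=\sum W_i\psi_i$ and
$$
\mathrm{ST}(\psi;z,P)=\Big(\hat\psi,\ \ s^{-1}\!\sum W_i\zeta_i(\psi_i-\hat\psi)^T,\ \ s^{-2}\!\sum W_i(\psi_i-\hat\psi)(\psi_i-\hat\psi)^T\Big).
$$
For $s=0$ we use the limit $(\psi(z),\,P\,\partial\psi^T,\,\partial\psi\,P\,\partial\psi^T)$, which gives the EKF.

The nominal weights are deterministic and satisfy, for some $q\ge2$,
$$
q^{-1}I\preceq Q_t,R_t,\Sigma_0\preceq qI,\qquad 0\preceq E_t\preceq qI. \tag{2}
$$
Let $\mathcal T_\Gamma=\{(A,B):0\preceq A\preceq\Gamma I_n,\ 0\preceq B\preceq\Gamma I_m\}$. Fix a law $\mu$ with support $\mathcal T_\Gamma$, such as the uniform law. The *jitter* $(A_t,B_t)$ is i.i.d. With probability $p$ it is drawn from $\mu$. Otherwise it is $(0,0)$, and the step is called *nominal*.

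*Step 1 - Initialization:* Choose any $\hat x_0^-$, and choose $\Sigma_0$ as in (2).

*Step 2 - State Correction:* With $P_t^-=\Sigma_t+A_t$ and $(\hat y_t,P^{xy},P^{yy})=\mathrm{ST}(h_t;\hat x_t^-,P_t^-)$, set
$$
K_t=P^{xy}(P^{yy}+R_t+B_t)^{-1},\quad \hat x_t=\hat x_t^-+K_t(y_t-\hat y_t),\quad P_t=P_t^--K_t(P^{xy})^T .
$$

*Step 3 - UI Estimation:* Set $(\hat u_t,P^{xu},P^{uu})=\mathrm{ST}(\phi_t;\hat x_t,P_t)$.

*Step 4 - State Prediction:* Set
$$
(\hat x_{t+1}^-,\,\cdot\,,P^{ff})=\mathrm{ST}\left(f_t;\begin{bmatrix}\hat x_t\\ \hat u_t\end{bmatrix},\begin{bmatrix}P_t&P^{xu}\\ (P^{xu})^T&P^{uu}+E_t\end{bmatrix}\right),\qquad \Sigma_{t+1}=\mathcal C[P^{ff}+Q_t].
$$

The optional cap $\mathcal C$ lowers all eigenvalues above a level $\kappa\in[q,\infty]$ to $\kappa$. It satisfies $\mathcal C[X]\preceq X$. It is Lipschitz, being the Frobenius projection onto $\{X\preceq\kappa I\}$. The weights $W_i$ are nonnegative, so all covariances are positive semidefinite and $\Sigma_t\succeq q^{-1}I$.

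For $\kappa=\infty$ this is exactly the SPKF-nUI of [1], with parameters $s^2(Q_t+A_{t+1})$, $s^2(R_t+B_t)$ and $s^2E_t$.

## III. Stochastic Stability Analysis

Throughout we assume:

* **(A1)** The maps $f_t,\phi_t,h_t$ and their Jacobians are $L$-Lipschitz.

Write $e_t=x_t-\hat x_t^-$, $\tilde x_t=x_t-\hat x_t$ and $\tilde u_t=u_t-\hat u_t$, and put
$$
\delta_t=|w_t|+|v_t|+|\varepsilon_t|,\qquad \Delta_{k,T}=\sum_{j=k}^{k+T-1}\delta_j,\qquad \mathcal K(P,H,R)=PH^T(HPH^T+R)^{-1}.
$$
Constants never depend on time, the data or $s$. They depend on the model only through the dimensions and the constants in the assumptions, and on the nominal weights only through $q$.

### A. State Error Propagation

**Lemma 1.** *Let $\|\Sigma_t\|,\|A_t\|,\|B_t\|\le\beta$. Put $H=\partial h_t(\hat x_t^-)$, $J=\partial g_t(\hat x_t)$, $G=\partial_uf_t(\hat x_t,\phi_t(\hat x_t))$ and $K=\mathcal K(P_t^-,H,R_t+B_t)$. With constants depending on $\beta$,*
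$$
\begin{gathered}
\hat y_t=h_t(\hat x_t^-)+O(s^2),\quad \hat u_t=\phi_t(\hat x_t)+O(s^2),\quad \hat x_{t+1}^-=g_t(\hat x_t)+O(s^2),\\
K_t=K+O(s),\qquad \Sigma_{t+1}=\mathcal C\big[J(I-KH)P_t^-J^T+GE_tG^T+Q_t+O(s)\big].
\end{gathered}\tag{3}
$$
*Consequently, for some $\Lambda=\Lambda(\beta)$,*
$$
|\tilde x_t|+|\tilde u_t|+|e_{t+1}|\le\Lambda(|e_t|+\delta_t+s^2),\qquad \|\Sigma_{t+1}\|\le\Lambda. \tag{4}
$$

*Proof.* The sigma points satisfy $\sum W_i\zeta_i=0$, $\sum W_i\zeta_i\zeta_i^T=P$ and $|\zeta_i|^2\le(l+a)\|P\|$. For bounded $P$, (A1) gives $\psi_i=\psi(z)+s\,\partial\psi(z)\zeta_i+O(s^2)$. Thus ST differs from its value at $s=0$ by $O(s^2)$ in the mean and by $O(s)$ in the covariances.

Apply this to Steps 2–4. The matrix inverted in Step 2 is at least $q^{-1}I$, so inversion preserves the $O(s)$ error. The chain rule $J=\partial_xf_t+G\,\partial\phi_t$ gives (3). Then (4) follows from the Lipschitz bounds and the boundedness of $K_t$. ∎

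### B. Kalman Gain and Covariance Updates

Call system (1) *exponentially detectable* if there are $N_0$ and $c$ such that any two orbits started at any time $k$ satisfy
$$
|x_{k+N_0}-z_{k+N_0}|\le\tfrac12|x_k-z_k|+c\sum_{j=k}^{k+N_0-1}|h_j(x_j)-h_j(z_j)|. \tag{5}
$$
Call a bounded matrix sequence $(J_j,H_j)$ *detectable* if (5) holds for the linear system $\xi_{j+1}=J_j\xi_j$ with output $H_j\xi_j$. Differentiating (5) shows that the Jacobians $(\partial g_j,\partial h_j)$ along every orbit are detectable, with the same constants.

The next lemma is a form of the classical Riccati bound under detectability [13].

**Lemma 2.** *Let $(J_j,H_j)$ be detectable. There are $c_1\ge1$ and $\lambda<1$ such that, for any $\gamma>0$, positive definite matrices with*
$$
X_{j+1}\preceq J_j(X_j^{-1}+\gamma^{-1}H_j^TH_j)^{-1}J_j^T+\gamma I,\qquad k\le j<t,
$$
*satisfy $\|X_t\|\le c_1\max(\lambda^{t-k}\|X_k\|,\gamma)$.*

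*Proof.* For arbitrary vectors $\xi_j$, let $S=\sum_{j=k}^{t-1}(|\xi_{j+1}-J_j\xi_j|^2+|H_j\xi_j|^2)$. On each window of length $N_0$, compare $\xi_j$ with the homogeneous solution, apply (5) and square. Iterating over windows, and using the bound on $J_j$ for the remaining steps, gives
$$
|\xi_t|^2\le c_1\lambda^{t-k}|\xi_k|^2+c_1S,\qquad \lambda=2^{-1/N_0}.
$$
Now take $\xi_t$ to be a unit top eigenvector of $X_t$. Choose $\xi_{t-1},\dots,\xi_k$ successively as minimizers in the identity
$$
\xi^T(JPJ^T+\gamma I)^{-1}\xi=\min_{\xi'}\{\xi'^TP^{-1}\xi'+\gamma^{-1}|\xi-J\xi'|^2\}.
$$
The hypothesis then gives $1/\|X_t\|\ge|\xi_k|^2/\|X_k\|+S/\gamma$. Combining the two inequalities proves the claim. ∎

We fix $\gamma_0=(L^2+1)q+1$ and $\kappa_0=c_1\gamma_0+1$.

### C. Stochastic Stability Results

**Theorem 1.** *Assume (A1), (2) and the following.*

* **(A2)** *The range of each $f_t$ has diameter at most $D$.*
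* **(A3)** *The system is exponentially detectable.*
* **(A4)** *For each $\theta>0$ there is $\alpha>0$ with this property. If $|x-z|\le D$, $\nu=h_t(x)-h_t(z)$, $|\nu|\ge\theta$ and $H=\partial h_t(z)$, then*
$$
\nu=H(x-z)\qquad\text{or}\qquad \|(I-\nu\nu^T/|\nu|^2)H\|\ge\alpha .
$$
* **(A5)** *One of two cases holds.*
  * **(U)** *There is no cap, and $(\partial g_j(z_j),\partial h_j(z_j'))$ is detectable, with common constants, for all sequences of points $z_j,z_j'$.*
  * **(C)** *The cap satisfies $\kappa_0\le\kappa<\infty$.*

*Then there is $\Gamma_0$ with the following property. For all $\Gamma\ge\Gamma_0$ and $\ell\ge1$ there are $s_0,p_0>0$, with $p_0=1$ in case (U), such that for each $p\in(0,p_0]$ and each $\mu$ there are $C<\infty$ and $\rho\in(0,1)$ with*
$$
\mathbb E|e_t|^\ell\le C\Big(\rho^t\,\mathbb E|e_0|^\ell+\sum_{j<t}\rho^{t-j}\,\mathbb E\delta_j^\ell+s^{2\ell}\Big), \tag{6}
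$$
$$
|\tilde x_t|+|\tilde u_t|\le C(|e_t|+\delta_t+s^2). \tag{7}
$$
*These bounds hold for all $t\ge0$, all $s\in[0,s_0]$, and all initial conditions and disturbance sequences that are jointly independent of the jitter.*

*Conversely, if some estimator of $x_t$ from an initial guess and the measurements before time $t$ satisfies (6) with $\ell=2$ and $s=0$, uniformly in the starting time, then (A3) holds.*

*Proof.* The argument has two stages. In the first, Propositions 1–4 bound the covariance, give local contraction, and show that some tuning sequence brings the estimate near the truth. The second combines these in a Lyapunov inequality.

In case (U), take $c_1,\lambda$ from Lemma 2 for arbitrary points and put $\beta_0=\kappa_0$. In case (C), put $\beta_0=\kappa$. In neither case does $\beta_0$ depend on $\Gamma$.

**Proposition 1.** *For each $\Gamma$ there is $\beta_1$ such that, for small $s$, $\|\Sigma_t\|\le\beta_1$ for all times, all data and all jitter sequences.*

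*Proof.* In case (C), take $\beta_1=\kappa$. In case (U), take $\beta_1=c_1(\gamma_0+\Gamma)$. Choose $s$ so small that the $O(s)$ term for $\Sigma_{t+1}$ in (3) has norm at most one when $\beta=\beta_1$.

If $\|P_j^-\|\le\beta_1$ for all $j<t$, then $X_j=P_j^-$ satisfies the hypothesis of Lemma 2 with $\gamma=\gamma_0+\Gamma$. Since $\|P_0^-\|\le\gamma$, this gives $\|P_t^-\|\le\beta_1$. Induction and $\Sigma_t\preceq P_t^-$ finish the proof. ∎

Next we compare the filter with a linear one. Let $\bar x_j$ be the orbit with $\bar x_k=x_k$, and let $J_j,G_j,H_j$ be the Jacobians along it. Starting from $\bar\Sigma_k=\Sigma_k$ and $\bar e_k=e_k$, define
$$
\begin{gathered}
\bar K_j=\mathcal K(\bar\Sigma_j,H_j,R_j),\qquad \Psi_j=J_j(I-\bar K_jH_j),\\
\bar\Sigma_{j+1}=\mathcal C\big[\Psi_j\bar\Sigma_j\Psi_j^T+J_j\bar K_jR_j\bar K_j^TJ_j^T+G_jE_jG_j^T+Q_j\big],\\
\bar z_j=\bar e_j-\bar K_j(H_j\bar e_j+v_j),\qquad \bar e_{j+1}=J_j\bar z_j+G_j\varepsilon_j+w_j .
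\end{gathered}\tag{8}
$$

**Proposition 2.** *Assume only (A1), (2), (A3) and $\kappa_0\le\kappa\le\infty$. Let $\|\Sigma_k\|\le\beta$. The following hold with constants depending on $\beta$.*

*(a) There is $N_1$ such that, for $j\ge k+N_1$, the cap in (8) is inactive and $\|\bar\Sigma_j\|\le\kappa_0-1$. Also $\|\Psi_{t-1}\cdots\Psi_j\|\le C\lambda_1^{t-j}$ for $t\ge j\ge k$, with $\lambda_1<1$.*

*(b) Suppose steps $k,\dots,k+T-1$ are nominal, and put $\chi=|e_k|+\Delta_{k,T}+s$. For $k\le j<k+T$, with constants also depending on $T$,*
$$
\Sigma_{j+1}=\bar\Sigma_{j+1}+O(\chi),\qquad \tilde x_j=\bar z_j+O(\chi^2),\qquad e_{j+1}=\bar e_{j+1}+O(\chi^2).
$$

*(c) There are $N$ and $r\in(0,1]$ such that, if $|e_k|,\Delta_{k,N},s\le r$, then $N$ nominal steps give*
$$
|e_{k+N}|\le\tfrac18|e_k|+C(\Delta_{k,N}+s^2),\qquad \|\Sigma_{k+N}\|\le\kappa_0. \tag{9}
$$

*Proof.* (a) Since $\mathcal C[X]\preceq X$, Lemma 2 bounds the matrix entering the cap at time $j$ by $c_1\max(\lambda^{j-k}\beta,\gamma_0)$. This equals $\kappa_0-1$ once $j-k\ge N_1$, for suitable $N_1$. For these $j$,
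$$
\Psi_j\bar\Sigma_j\Psi_j^T\preceq\bar\Sigma_{j+1}-q^{-1}I\preceq\big(1-(q\kappa_0)^{-1}\big)\bar\Sigma_{j+1}.
$$
Iterate this and use $q^{-1}I\preceq\bar\Sigma_j\preceq\kappa_0I$. The first $N_1$ factors $\Psi_j$ are bounded.

(b) By (4), the covariances are bounded on the window, and $x_j,\hat x_j^-,\hat x_j$ lie within $O(\chi)$ of $\bar x_j$. So the Jacobians in (3) and (8) differ by $O(\chi)$. Induction shows that $\Sigma_j-\bar\Sigma_j$ and $K_j-\bar K_j$ are $O(\chi)$.

The innovation $y_j-\hat y_j$ is $O(\chi)$ and equals $H_je_j+v_j+O(\chi^2)$. Hence
$$
\tilde x_j=e_j-\bar K_j(H_je_j+v_j)+O(\chi^2),\qquad e_{j+1}=J_j\tilde x_j+G_j\varepsilon_j+w_j+O(\chi^2).
$$
Subtract (8) and induct again.

(c) Choose $N\ge N_1$ with $C\lambda_1^N\le1/16$. Parts (a) and (b) give $|e_{k+N}|\le|e_k|/16+C\Delta_{k,N}+C\chi^2$ and $\|\Sigma_{k+N}\|\le\kappa_0-1+C\chi$. Take $r$ small. ∎

The key step is that the covariance weights alone can aim a Kalman correction at the true state. The construction uses the symmetric rank-one secant formula of quasi-Newton methods [14].

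**Proposition 3.** *For $\theta,\epsilon>0$ there is $\Gamma_1$ with this property. Let $x,z,\nu,H$ be as in (A4), let $0\preceq\Sigma\preceq\beta_0I$, and let $R$ satisfy (2). Then some $(A,B)\in\mathcal T_{\Gamma_1}$ gives*
$$
|x-z-\mathcal K(\Sigma+A,H,R+B)\nu|<\epsilon. \tag{10}
$$

*Proof.* Put $e=x-z$. We first find $e'$ and $\eta$ with
$$
|e'-e|<\epsilon,\qquad \eta^THe'>0,\qquad \eta^T(\nu-He')>0 .
$$
If $\nu=He$, take $\eta=\nu$ and $e'=(1-\epsilon')e$ with $\epsilon'>0$ small. Otherwise, (A4) shows that $\{e':He'\in\mathbb R\nu\}$ is a proper subspace. Choose $e'$ near $e$ and outside it. Then $He'$ and $\nu$ are linearly independent, so some $\eta$ has $\eta^THe'=1$ and $\eta^T\nu=2$.

Put $b_1=e'-\Sigma H^T\eta$ and $b_2=\nu-He'-R\eta$. After multiplying $\eta$ by a small positive number, both denominators in
$$
A=\frac{b_1b_1^T}{b_1^TH^T\eta},\qquad B=\frac{b_2b_2^T}{b_2^T\eta}
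$$
are positive. Then $A,B\succeq0$, $(\Sigma+A)H^T\eta=e'$ and $(R+B)\eta=\nu-He'$. It follows that $\big(H(\Sigma+A)H^T+R+B\big)\eta=\nu$, so $\mathcal K(\Sigma+A,H,R+B)\nu=e'$.

This construction applies to every tuple $(\Sigma,R,H,e,\nu)$ that satisfies the bounds on $\Sigma$ and $R$, the bounds $\|H\|\le L$, $|e|\le D$, $\theta\le|\nu|\le LD$, and the alternative in (A4). These tuples form a compact set. For fixed $(A,B)$, (10) is an open condition on the tuple. Finitely many pairs therefore suffice, which gives $\Gamma_1$. ∎

**Proposition 4.** *There is $\Gamma_0$ with this property. Given $\Gamma\ge\Gamma_0$ and $\beta,r>0$, every sufficiently large $T$ admits $\epsilon\in(0,1]$ for which the following holds. From any state with $|e_k|\le D+1$ and $\|\Sigma_k\|\le\beta$, there is a target sequence in $\mathcal T_{\Gamma_0}$ of length $T$ such that $|e_{k+T}|\le r/2$ whenever $s,\Delta_{k,T}\le\epsilon$ and each jitter is within $\epsilon$ of its target.*

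*Proof.* First consider the *ideal* filter, with $s=0$ and no disturbances. Let $r_0$ be the radius in Proposition 2(c) for $\beta=\beta_0$. Iterating (9), with (4) for intermediate times, shows:

$(\ast)$ If $|e_j|\le r_0$ and $\|\Sigma_j\|\le\beta_0$, nominal steps drive the error to zero at a uniform exponential rate.

Begin with nominal steps. After a number of steps depending only on $\beta$, we have $|e_j|\le D$ by (A2), and $\|\Sigma_j\|\le\beta_0$ by Lemma 2 or by the cap. These bounds persist during nominal steps. Watch the innovation $\nu_j=h_j(x_j)-h_j(\hat x_j^-)$ for $iN_0$ further steps, where $i$ and a threshold $\theta$ are chosen next.

*Small innovations.* Suppose $|\nu_j|<\theta$ throughout. Then $\hat x_{j+1}^-=g_j(\hat x_j^-)+O(\theta)$. Applying (5) to $x_j$ and the orbit started at $\hat x_j^-$ gives $|e_{j+N_0}|\le\frac12|e_j|+C\theta$, with $C$ independent of $\beta$ and $\Gamma$. Fix $i$ and $\theta$ so that $2^{-i}D+2C\theta\le r_0$. Then $(\ast)$ applies at the end of the period.

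*A large innovation.* Otherwise, let $j$ be the first time in the period with $|\nu_j|\ge\theta$. Since $g_j$ is Lipschitz, Proposition 3 supplies a pair in some $\mathcal T_{\Gamma_1}$ that makes $|e_{j+1}|\le r_0$. By (4), $\|\Sigma_{j+1}\|\le\Gamma_0$ for some $\Gamma_0\ge\max(q,\Gamma_1)$. This $\Gamma_0$ is independent of $\Gamma$, $\beta$ and $r$.

In case (C), the cap gives $\|\Sigma_{j+1}\|\le\beta_0$, so $(\ast)$ applies. In case (U), use $(A,B)=(\Gamma_0I,\Gamma_0I)$ at all later steps. The ideal gain is unchanged when all covariances are divided by $\Gamma_0$. So the estimates are those of a nominal ideal filter with weights
$$
I+Q_t/\Gamma_0,\qquad I+R_t/\Gamma_0,\qquad E_t/\Gamma_0,
$$
started from the covariance $I+\Sigma_{j+1}/\Gamma_0\preceq2I\preceq\beta_0I$. These weights satisfy (2), so $(\ast)$ again applies.

In all cases, the ideal error at time $k+T$ is at most $r/4$ once $T$ exceeds a bound depending only on $\beta$ and $r$.

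Fix such a $T$. On the window, the errors and covariances of both the ideal and the actual filter are bounded, by (4). On such a region the ideal step is uniformly Lipschitz in $(x,\hat x^-,\Sigma,A,B)$. By (3), the actual step differs from it by $O(s+\delta_j)$. The two errors at time $k+T$ therefore differ by $O(\epsilon)$, which is at most $r/4$ for small $\epsilon$. ∎

We turn to the second stage. Condition on the initial conditions and disturbances, so that only the jitter is random. Let $\mathbb E_k$ denote expectation given the jitter before step $k$. By Proposition 1, (4) holds at all times with a single $\Lambda$. This proves (7).

Take $N$ and $r$ from Proposition 2(c) with $\beta=\beta_1+\Gamma$. In case (U), apply that proposition with $q+\Gamma$ in place of $q$. The jitter can then be absorbed into the nominal weights, so the error bound in (9) holds for every jitter sequence.

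Use the truncated Lyapunov function $V(e)=\min(|e|,r)^\ell$. We claim that, for $s\le r$,
$$
\mathbb E_kV(e_{k+N})\le\big(1-\tfrac12\mathbf 1_{\{|e_k|\le r\}}\big)V(e_k)+C(\Delta_{k,N}+s^2)^\ell, \tag{11}
$$
with $C$ independent of $p\le p_0$.

If $|e_k|>r$ or $\Delta_{k,N}>r$, this follows from $V\le r^\ell$. Otherwise, whenever (9) applies,
$$
V(e_{k+N})\le\tfrac14V(e_k)+C(\Delta_{k,N}+s^2)^\ell .
$$
This settles case (U). In case (C), the block contains a non-nominal step with probability at most $Np$. On that event, (4) gives $V(e_{k+N})\le C_2\big(V(e_k)+(\Delta_{k,N}+s^2)^\ell\big)$ with $C_2\ge1$. So (11) holds with $p_0=1/(4NC_2)$.

Apply Proposition 4 with $\beta=\beta_1$ and with $T$ a multiple of $N$. Reduce $s_0$ so that $s_0\le\min(r,\epsilon)$. Since $\mu$ has the compact support $\mathcal T_\Gamma$, all balls of radius $\epsilon$ centered in $\mathcal T_\Gamma$ have mass at least some $m_\epsilon>0$. The jitter thus follows any target sequence with probability at least $\pi=(p\,m_\epsilon)^T$.

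By (A2), and because $\hat x_k^-$ is a convex combination of values of $f_{k-1}$,
$$
|e_k|\le D+\delta_{k-1},\qquad k\ge1. \tag{12}
$$
We now show that, for $k\ge1$,
$$
\mathbb E_kV(e_{k+T})\le(1-\pi/2)V(e_k)+C(\Delta_{k-1,T+1}+s^2)^\ell. \tag{13}
$$
There are three cases.

* If $|e_k|\le r$, iterate (11). The first block supplies the factor $1/2$.
* If $\Delta_{k-1,T+1}>\epsilon$, use $V\le r^\ell$.
* Otherwise, $r<|e_k|\le D+1$ by (12). By Proposition 4, $V$ falls from its maximum $r^\ell$ to at most $r^\ell/2$ with probability at least $\pi$.

Iterate (13) from the times $1\le k\le T$, bounding $V(e_k)$ at those times by (4). This gives (6) for $\mathbb EV(e_t)$, with $\rho=(1-\pi/2)^{1/T}$. Separating the cases $\delta_{t-1}\le1$ and $\delta_{t-1}>1$ in (12) gives
$$
|e_t|^\ell\le(D+1)^\ell\big(r^{-\ell}V(e_t)+\delta_{t-1}^\ell\big).
$$
Averaging over the initial conditions and disturbances proves (6).

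The converse is the usual indistinguishability argument [12]. Take orbits $x_j,z_j$ from time $k$. Give the estimator the guess $z_k$ and the data $h_j(z_j)$. These data arise from $z$ without disturbances, and also from $x$ with $v_j=h_j(z_j)-h_j(x_j)$. By (6), the first explanation forces the estimate to equal $z_t$ almost surely. The second then gives
$$
|x_t-z_t|^2\le C\rho^{t-k}|x_k-z_k|^2+C\sum_{j=k}^{t-1}|v_j|^2,
$$
which implies (5). ∎

**Remarks.**

* If $\mathbb E\delta_t^2\le\sigma^2$, the mean-square state and UI errors are at most $C(\rho^t\mathbb E|e_0|^2+\sigma^2+s^4)$. The disturbances may be biased, correlated or deterministic. The term $s^4$ comes from the sigma-point bias; compare [18].
* Condition (A4) holds for affine sensors. It also holds when the second singular value of $\partial h_t$ is bounded below, since $\nu\nu^TH$ has rank at most one. This covers the rigid-link sensor of [1].
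* Case (U) is the a priori form of the covariance hypothesis in [1]. By Lemma 2, it bounds the linearized covariance recursion for every choice of linearization points. Conversely, such a bound implies (U), by the proof of Proposition 2(a) and the identity $J_j=\Psi_j+J_j\bar K_jH_j$. Case (C) needs no such hypothesis.

### D. Scalar Sensors and Unbounded Models

Condition (A4) can be enforced by preprocessing the measurement. Let $\iota(y)=(y_i,\cos y_i,\sin y_i)_i$.

**Lemma 3.** *If $\|\partial h_t(x)\|\ge\underline h>0$ for all $t$ and $x$, then $\iota\circ h_t$ satisfies (A4) for every $D$.*

*Proof.* Let $\nu=h_t(x)-h_t(z)$ and $\bar\nu=\iota(h_t(x))-\iota(h_t(z))$. Then $|\nu|\le|\bar\nu|\le\sqrt2|\nu|$.

The angle between $\bar\nu$ and the range of $\partial\iota(h_t(z))$ depends only on $\nu$, by rotational symmetry. It can vanish only if $\cos\nu_i=1$ and $\sin\nu_i=\nu_i$ for all $i$, which forces $\nu=0$. So the angle is at least some $\alpha'>0$ on the compact set $\theta/\sqrt2\le|\nu|\le LD$.

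The matrix $\partial(\iota\circ h_t)(z)$ maps into that range and has norm at least $\underline h$. Take $\alpha=\underline h\sin\alpha'$. ∎

**Corollary 1.** *Assume (A1), (A3) and $\|\partial h_t\|\ge\underline h>0$. Let $D_0>0$, and let $c_t$ be any coarse estimate computed from $y_0,\dots,y_t$. Run the capped filter on the model (14) below, with weights satisfying (2) and a sufficiently high cap. Then (6) and (7) hold as in case (C) of Theorem 1, with $\delta_t$ replaced by $\delta_t+(|x_t-c_t|-D_0)_+$.*

*Proof.* Let $L_g$ be a Lipschitz constant of $g_t$. Let $\mathrm{sat}$ be a bounded smooth map, with bounded first and second derivatives, that is the identity on the ball of radius $2L_gD_0$. Let $\omega(x)=\vartheta(|x|)x$, where $\vartheta$ is smooth with values in $[0,1]$, equal to $0$ on $[0,D_0]$ and to $1$ on $[2D_0,\infty)$. Define
$$
\bar f_t=g_t(c_t)+\mathrm{sat}\big(f_t-g_t(c_t)\big),\qquad \bar h_t(x)=\iota\big(h_t(x),\omega(x-c_t)\big),\qquad \bar y_t=\iota(y_t,0). \tag{14}
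$$
The true trajectory solves this model with disturbances at most $C\big(\delta_t+(|x_t-c_t|-D_0)_+\big)$. Conditions (A1) and (A2) are immediate, and Lemma 3 gives (A4).

To check (A3), let $|x|\ge\max(|z|,2D_0)$ and $\vartheta=\vartheta(|z|)$. Then
$$
\langle\omega(x)-\omega(z),x-z\rangle=\vartheta|x-z|^2+(1-\vartheta)\langle x,x-z\rangle\ge\tfrac12|x-z|^2 .
$$
Consider two orbits of (14). If both stay within $2D_0$ of $c_j$ for $k\le j<k+N_0$, they are orbits of (1), and (5) holds. Otherwise $|x_j-z_j|\le2|\bar h_j(x_j)-\bar h_j(z_j)|$ at some such $j$, and Lipschitz propagation gives (5).

All constants are independent of $(c_t)$. Condition on the initial conditions and disturbances, which fixes $(c_t)$, and apply Theorem 1. ∎

For a dissipative model, with $|g_t(x)|\le\lambda'|x|+b$, $\lambda'<1$ and $b>0$, no auxiliary estimator is needed. Take $c_t=0$ and $D_0=b/(1-\lambda')$. The excess $z_t=(|x_t|-D_0)_+$ satisfies $z_{t+1}\le\lambda'z_t+(1+L)\delta_t$. So (6) holds with $|e_0|+|x_0|$ in place of $|e_0|$.

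### E. Small-Noise Optimality

Rare jitter does not reduce the accuracy of the filter to leading order.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $\Gamma\ge\Gamma_0$ and $\mu$. Let $w_t,v_t,\varepsilon_t$ be centered Gaussian with covariances $s^2Q_t,s^2R_t,s^2E_t$, independent of each other, across time, and of $x_0$. Let $\mathbb E|x_0|^4<\infty$, and let $\hat x_0^-$ be deterministic. Then*
$$
\lim_{p\to0}\ \limsup_{s\to0}\ \limsup_{t\to\infty}\ s^{-2}\,\mathbb E\Big(\big|\hat x_t-\mathbb E[x_t|y_{0:t}]\big|^2+\big|\hat u_t-\mathbb E[u_t|y_{0:t}]\big|^2\Big)=0 .
$$

*Proof.* Write $\overline{\lim}$ for the two upper limits, and put $m_t=\mathbb E[x_t|y_{0:t}]$. The jitter is independent of the system, so
$$
\mathbb E|\hat x_t-m_t|^2=\mathbb E|\tilde x_t|^2-\mathbb E|x_t-m_t|^2. \tag{15}
$$

*A bound uniform in $p$.* Theorem 1 with $\ell=4$ gives $\overline{\lim}\,s^{-4}\mathbb E|e_t|^4<\infty$ for each small $p$. Hence $\overline{\lim}\,s^{-2}\mathbb E[|e_t|^2\mathbf 1_{\{|e_t|>r\}}]=0$. Taking expectations in (11) with $\ell=2$ then gives
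$$
\overline{\lim}\,s^{-2}\mathbb E|e_t|^2\le C_*,
$$
where $C_*$ is independent of $p$.

*Lower bound for the optimal error.* We use the argument of Van Trees [16]. Fix $T>N_1$ and put $k=t-T$. Condition on the $\sigma$-field $\mathcal G$ generated by $x_0$ and by all noise and jitter before time $k$.

Express $(w_j,\varepsilon_j)_{k\le j<t}$ linearly through a standard Gaussian vector $\xi$. Then
$$
(x_t-\bar x_t)/s=X(\xi),\qquad Y:=\big((y_j-h_j(\bar x_j))/s\big)_{k\le j\le t}=Z(\xi)+v',
$$
where $v'\sim\mathcal N(0,\mathbf R)$ is independent of $\xi$ and $\mathbf R=\mathrm{diag}(R_j)$. By (A1), $\partial X$ and $\partial Z$ are bounded. They differ by $O(s|\xi|)$ from their values $X_0,Z_0$ at $\xi=0$.

The vector $S=\xi-\partial Z^T\mathbf R^{-1}v'$ is minus the $\xi$-gradient of the log-density of $(\xi,Y)$. Thus $\mathbb E[S|Y]=0$. Gaussian integration by parts gives $\mathbb E[XS^T]=\mathbb E\,\partial X$. By Cauchy–Schwarz, the mean-square error matrix of any estimator of $X$ from $Y$ is at least
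$$
(\mathbb E\,\partial X)(\mathbb E SS^T)^{-1}(\mathbb E\,\partial X)^T=P_t^\circ+O(s),\qquad P_t^\circ=X_0(I+Z_0^T\mathbf R^{-1}Z_0)^{-1}X_0^T .
$$
Here $P_t^\circ$ is the posterior Kalman covariance of the model linearized along $\bar x_j$, started from $\Sigma_k^\circ=0$. Since $m_t$ is a function of $\mathcal G$ and $Y$,
$$
s^{-2}\mathbb E|x_t-m_t|^2\ge\mathbb E\operatorname{tr}P_t^\circ-C_Ts. \tag{16}
$$

*Upper bound for the filter error.* Let $M_j=s^{-2}\mathbb E[\bar e_j\bar e_j^T|\mathcal G]$. For $j\ge k+N_1$, (8) gives
$$
M_{j+1}-\bar\Sigma_{j+1}=\Psi_j(M_j-\bar\Sigma_j)\Psi_j^T .
$$
The Kalman gain minimizes the bracket in (8). Substituting the gain that belongs to $\Sigma_j^\circ$ therefore gives
$$
\bar\Sigma_{j+1}-\Sigma^\circ_{j+1}\preceq\Psi_j^\circ(\bar\Sigma_j-\Sigma_j^\circ)\Psi_j^{\circ T}.
$$
Products of the $\Psi_j$ and of the $\Psi_j^\circ$ decay exponentially by Proposition 2(a). For $\Psi_j^\circ$, apply it without the cap from time $k+1$, where $q^{-1}I\preceq\Sigma^\circ_{k+1}\preceq\gamma_0I$. The same two comparisons at the final correction yield
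$$
s^{-2}\mathbb E[|\bar z_t|^2\,|\,\mathcal G]\le\operatorname{tr}P_t^\circ+C\lambda_1^{2T}(1+|e_k|^2/s^2), \tag{17}
$$
with $C$ independent of $T$ and $p$.

If steps $k,\dots,t$ are nominal, then $\tilde x_t=\bar z_t+O(\chi^2)$ by Proposition 2(b), and $\overline{\lim}\,s^{-4}\mathbb E\chi^4<\infty$. The complementary event has probability at most $(T+1)p$ and is independent of $\chi$. On it, $|\tilde x_t|\le C_T\chi$ by (4). Combining this with (15)–(17),
$$
\overline{\lim}\,s^{-2}\mathbb E|\hat x_t-m_t|^2\le(C\lambda_1^{2T}+C_Tp)(1+C_*).
$$
Let $p\to0$ and then $T\to\infty$.

*The UI.* We have $\hat u_t=\phi_t(\hat x_t)+O(s^2)$. A Taylor expansion at $m_t$ gives
$$
\mathbb E[u_t|y_{0:t}]=\phi_t(m_t)+O\big(\mathbb E[|x_t-m_t|^2\,|\,y_{0:t}]\big).
$$
Also $x_t-m_t$ equals $\tilde x_t$ minus its conditional mean given $y_{0:t}$ and the jitter. Hence $\mathbb E|x_t-m_t|^4\le16\,\mathbb E|\tilde x_t|^4$. The claim for $\hat u_t$ now follows from the claim for $\hat x_t$. ∎

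## IV. Illustrative Examples

The first three examples have $n=d=2$ and
$$
h(x)=x^{(1)},\qquad \phi(x)=\psi(x^{(2)})\,(1,1)^T,
$$
where $\psi$ is smooth and vanishes on $[-\frac14,\frac14]$. Near $u=0$, the state map is $f(x,u)=\gamma x+u$ with $\gamma\in\{0,\frac12\}$. All nominal weights are identity matrices, $\hat x_0^-=0$, and $s$ is small. Write $b_t=x_t^{(2)}$.

Without jitter, the filter coincides with the Kalman filter for $x_{t+1}=\gamma x_t+\varepsilon_t+w_t$. Indeed, by induction $\Sigma_t$ is diagonal, its second entry is at most $8/3$, and all sigma points stay where $\psi=0$ and $f$ is linear. In particular,
$$
\hat x_t^{(2)}=0\qquad\text{for all }t\text{ and all data.} \tag{18}
$$

### A. Case Study 1: Failure of the Original Bound

Take $f(x,u)=x/2+u$ and $\psi(b+1)=\psi(b)+\frac12$. Let $x_0=0$, and let all noises be independent $\mathcal N(0,\sigma^2I)$ for any $\sigma>0$.

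The hypotheses of [1, Theorem 1] hold with constant bounds. In the notation of that paper, $F=J=I/2$, $G=I$, $M=0$ and $HH^T=1$. The covariance is bounded above and below. The remainders are $r_f=r_h=0$ and $r_\phi=\phi(x_t)$, with $|r_\phi|\le Cb_t^2\le C|\tilde x_t|^2$. The initial error depends only on $v_0$, so conditioning it to be small does not affect $b_t$.

The second coordinate is the Markov chain
$$
b_{t+1}=b_t/2+\psi(b_t)+\mathcal N(0,2\sigma^2).
$$
Its transition density is continuous and positive, and its kernel commutes with translation by one. If $\sup_t\mathbb Eb_t^2$ were finite, a weak limit of time averages would be an invariant probability law. Positivity makes such a law unique. It would then be invariant under translation by one, which is impossible.

By (18), $\sup_t\mathbb E|\tilde x_t|^2=\infty$. The gap in [1] is that its drift inequality is derived only for small errors, and Gaussian noise does not keep the error small forever. The EKF produces the same estimates in this example.

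### B. Case Study 2: Randomization Cannot Be Omitted

Let $f(x,u)$ apply a smooth scalar saturation to each component of $u$, with $\mathrm{sat}(u)=u$ on $[-1,2]$ and $\mathrm{sat}(1-u)=1-\mathrm{sat}(u)$. Let $\psi$ take values in $[0,1]$, vanish on $(-\infty,\frac14]$, and satisfy $\psi(1-b)=1-\psi(b)$.

Conditions (A1), (A2) and (A4) hold. Both $g$ and its Jacobians map into the line spanned by $(1,1)^T$, on which $h$ is linear and injective. So (A3) and (U) hold with $N_0=2$.

Take the noise of Case Study 1 with $\sigma=s$, so that the nominal covariances are correct. The chain $b_t$ has a bounded mean map and additive Gaussian noise, so it converges to a unique invariant law. That law is symmetric about $\frac12$. By (18),
$$
\liminf_{t\to\infty}\mathbb E|\tilde x_t|^2\ge\tfrac14\qquad\text{when }p=0 .
$$
For every fixed $p>0$ and $\Gamma\ge\Gamma_0$, Theorem 1 gives instead $\limsup_t\mathbb E|\tilde x_t|^2=O(\sigma^2)$.

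### C. Case Study 3: Boundedness Cannot Be Omitted

Take $f(x,u)=u$ and $\psi(b)=2b$ for $|b|\ge1$. All assumptions of Theorem 1 except (A2) hold. Without noise and with $x_0=(1,1)^T$, we have $b_t=2^t$. The first $t$ steps are nominal with probability at least $(1-p)^t$. Hence $\mathbb E|e_t|^2\ge(4(1-p))^t$, which diverges for $p<3/4$.

### D. Case Study 4: The Sensor Condition Cannot Be Omitted

Let $n=m=d=1$, $\phi=0$ and $f(x,u)=\psi(x)$, with $\psi$ from Case Study 2. Choose $h$ satisfying (A1), with $h'\ge\underline h>0$, $h(1)=1$ and $h(x)=8x$ near zero. Then (A1)–(A3) and (U) hold.

Let $x_t\equiv1$ without noise, and let $\hat x_0^-=0$. For any $\Gamma$ and small $s$, the gain lies in $(0,\frac18)$ and the innovation equals one. So $\hat x_t<\frac18$ and $\hat x_{t+1}^-=0$. Thus $e_t\equiv1$ for every jitter sequence.

## V. Discussions

The results in [5] and [6] rest on error dynamics that contract globally. Theorem 1 uses contraction only near the truth. Far from the truth, detectability either shrinks the error or produces a visible innovation. Proposition 3 then gives a positive probability that this innovation is turned into the right correction. Near the truth the innovation is small, so the jitter adds no error floor of its own.

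Passing from a steering sequence to an event of positive probability is standard for Markov chains [15], and the mechanism resembles random search [17]. What is new here is that a Kalman filter can be steered through its covariance weights alone, together with the global bound and the optimality that follow.

The results are qualitative. The rate in (6) comes from the probability of following one tuning sequence, and it may be very slow, especially in high dimension. The threshold $\Gamma_0$ comes from compactness. Theorem 2 is not claimed for the modified model of Corollary 1.

## VI. Conclusion

For smooth, bounded, exponentially detectable models under the sensor and covariance conditions of Theorem 1, randomized tuning with a small sigma-point spread makes the SPKF-nUI globally and exponentially stable in any prescribed moment. With small Gaussian noise and rare jitter, the same filter is optimal to leading order in the long run. Constant tuning can fail even when it equals the true noise covariances. Designing jitter laws with practical recovery times remains open.

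## References

[1] J. Y. Loo, Z. Y. Ding, V. M. Baskaran, S. G. Nurzaman, and C. P. Tan, "Sigma-point Kalman filter with nonlinear unknown input estimation via optimization and data-driven approach for dynamic systems," arXiv:2306.12361.

[2] Y. Song and J. W. Grizzle, "The extended Kalman filter as a local asymptotic observer for discrete-time nonlinear systems," *J. Math. Syst. Estim. Control*, vol. 5, 1995.

[3] K. Reif, S. Günther, E. Yaz, and R. Unbehauen, "Stochastic stability of the discrete-time extended Kalman filter," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[4] K. Xiong, H. Y. Zhang, and C. W. Chan, "Performance evaluation of UKF-based nonlinear filtering," *Automatica*, vol. 42, 2006.

[5] T. Karvonen, S. Bonnabel, E. Moulines, and S. Särkkä, "On stability of a class of filters for non-linear stochastic systems," *SIAM J. Control Optim.*, vol. 58, 2020; arXiv:1809.05667.

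[6] D. Sanz-Alonso and N. Waniorek, "Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems," arXiv:2412.14318.

[7] J. Picard, "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM J. Appl. Math.*, vol. 51, 1991.

[8] I. Mbouandi Njiasse, F. Ouabo Kamkumo, and R. Wunderlich, "Convergence of the extended Kalman filter with small and state-dependent noise," arXiv:2511.10814.

[9] S. Diop, V. Fromion, and J. W. Grizzle, "A resettable Kalman filter based on numerical differentiation," *Proc. European Control Conf.*, 2001.

[10] D. Astolfi, R. Postoyan, and D. Nešić, "Uniting local and global observers for the state estimation of nonlinear continuous-time systems," *Proc. IEEE Conf. Decision and Control*, 2017.

[11] S. Knüfer and M. A. Müller, "Nonlinear full information and moving horizon estimation: Robust global asymptotic stability," arXiv:2105.02764.

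[12] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Control Lett.*, vol. 29, 1997.

[13] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[14] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[15] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[16] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[17] F. J. Solis and R. J.-B. Wets, "Minimization by random search techniques," *Math. Oper. Res.*, vol. 6, 1981.

[18] A. Daid, E. Busvelle, and M. Aidene, "On the convergence of the unscented Kalman filter," *Eur. J. Control*, vol. 57, 2021.
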